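# Sharp Weight and Step Size Limits for Inertial Block Proximal Linearised Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iBPLM algorithm of Huang, Wu, Cheng, Zeng, Schönlieb and Aviles-Rivero mixes Jacobi and Gauss–Seidel updates through a matrix of $p(p-1)/2$ weights, where $p\ge2$ is the number of blocks. We determine which weights allow constant step sizes to be chosen from the blockwise Lipschitz constants alone, for couplings with locally Lipschitz gradient. They form a single line segment: all later blocks read the first block with one common weight $w<1/2$ on its old value, and all other reads are Gauss–Seidel. On this segment we find the admissible step sizes and inertial parameters exactly, up to their boundary, when the regularisers may be non-convex. Inside the region, bounded runs converge under the Kurdyka–Łojasiewicz property. For every other weight matrix and all parameters, the method can cycle through non-critical points, which contradicts the convergence analysis originally given. If the full gradient of the coupling is $M$-Lipschitz and the blocks share a step size and an inertia $\alpha<1/2$, the largest step size that is safe for all weights and regularisers is asymptotic to $(1-2\alpha)\sqrt{2/p}\,/M$ as $p\to\infty$. Almost all zero-one weight matrices attain this bound.

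**Key words.** Block coordinate descent, non-convex optimisation, inertia, plug-and-play, counterexample

## 1. Introduction

Dictionary learning approximates data $Y$ by a product $DX$, using the fitting term $\frac12\|DX-Y\|^2$ and a regulariser on each factor. The curvature of this term in one factor depends only on the other factor. Its mixed second derivative also contains the residual, and can be far larger. A main attraction of block methods is that their step sizes can ignore this mixed term.

Such models are instances of

$$\min_x\; F(x):=h(x_1,\dots,x_p)+\sum_{i=1}^p\theta_i(x_i),\qquad x_i\in\mathbb R^{n_i}, \tag{1.1}$$

with smooth $h$ and possibly non-convex $\theta_i$. For (1.1), Huang et al. [1] proposed the inertial block proximal linearised minimisation (iBPLM) algorithm. When block $i$ is updated, it reads an earlier block $j$ at $(1-w_{ij})x_j^{k+1}+w_{ij}x_j^k$. Zero weights give the Gauss–Seidel rule and unit weights give the Jacobi rule. Convergence is asserted in [1] for all weights in $[0,1]$, under parameter conditions that involve only the blockwise Lipschitz constants $L_i$. We ask for which weights such a theorem can hold, and how large the parameters can be.

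**Contributions.** Let $W(w)$ denote the weight matrix with

$$w_{i1}=w\quad(i\ge2),\qquad w_{ij}=0\quad(2\le j<i).$$

Our convergence statements concern bounded runs with constant parameters, under Assumption 3.1.

- **Admissible weights.** Step sizes depending only on the $L_i$ can guarantee convergence if and only if $W=W(w)$ with $w<1/2$. For $0<w<1/2$ the objective can increase, and the proof uses a new energy.
- **Admissible parameters.** On this segment, put $\beta_1=\alpha_1+w$ and $\beta_i=\alpha_i$ for $i\ge2$, where $\alpha_i$ is the inertia of block $i$. The method converges if every step size $\gamma_i$ satisfies
$$\gamma_iL_i<\frac{1-2\beta_i}{\beta_i^2+(1-\beta_i)^2}. \tag{1.2}$$
With non-convex regularisers it can cycle as soon as one inequality is strictly reversed. Thus inertia and the weight $w$ enter only through their sum.
- **Joint smoothness.** If $\nabla h$ is $M$-Lipschitz, all weights become admissible. For a common step size and inertia $\alpha<1/2$, the worst-case threshold is $\gamma M\sim(1-2\alpha)\sqrt{2/p}$. Without inertia, Jacobi and Gauss–Seidel both allow $\gamma M<1$, so a typical zero-one mixture is much worse than either.
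- **Plug-and-play.** The positive results extend to gradient step denoisers. For weights outside $\{W(w):w\le1/2\}$, we give denoisers of the class used in [1] for which the method fails.

Section 2 reviews earlier work. Section 3 states the theorems and proves their positive parts, section 4 constructs the counterexamples, and section 5 concludes.

## 2. Related Work

### 2.1. Block methods with outdated information

The Gauss–Seidel method without inertia is PALM [2], which converges for $\gamma_iL_i<1$. The weight matrix goes back to Xu [3], who treated linearly constrained convex problems with quadratic coupling. Briceño-Arias et al. [4] combine parallel and sequential updates, with step sizes that account for the coupling between simultaneously updated blocks.

Davis [5] proved convergence of asynchronous PALM with delays of at most $\tau$ updates, if each block is updated at most $\rho$ times in such a window. For zero-one weights, his condition already shows that $\gamma M$ slightly below $1/(2\sqrt p)$ suffices. Our contribution under joint smoothness is the sharp constant and the matching cycles. The closest lower bound we know is due to Cheung, Cole and Tao [6]. It concerns randomised coordinate descent under an adversarial schedule and is tight up to constants.

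### 2.2. Inertia

With Gauss–Seidel weights, iBPLM is iPALM [7] with equal extrapolation parameters. Both [7] and [1, Remark 3.7] require $\gamma_iL_i<(1-2\alpha_i)/(1+2\alpha_i)$. Separate upper and lower curvature bounds at the extrapolated point were used in [8, 9], and the case $w=0$ of our Proposition 3.6 is a blockwise form of that argument.

### 2.3. Plug-and-play methods

Hurault, Leclaire and Papadakis [10] showed that a gradient step denoiser with contractive residual is a proximal map. This underlies the plug-and-play method of [1]. A recent block variant with line search appears in [11].

### 2.4. Cycling examples

Powell [12] showed that exact cyclic coordinate minimisation can cycle. Period-two oscillation under parallel updates is classical [13]. Cycles on regular polygons were used for the heavy-ball method in [14], and smooth interpolation is a standard source of worst cases [15]. We use both devices. Table 1 compares the conditions.

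**Table 1.** Conditions for convergence on (1.1).

| Result | Weights | Condition |
|---|---|---|
| PALM [2], no inertia | Gauss–Seidel | $\gamma_iL_i<1$ |
| iPALM [7] | Gauss–Seidel | $\gamma_iL_i<(1-2\alpha_i)/(1+2\alpha_i)$ |
| Davis [5], no inertia | bounded delays | $\gamma_i(L_i+2M\sqrt{\rho\tau})<1$ |
| Theorem 3.3 | exactly $W(w)$, $w<1/2$ | (1.2), sharp up to equality |
| Theorem 3.4 | all | $\gamma M<(1-2\alpha)/(\sqrt{p/2}+1+2\alpha)$, asymptotically sharp |

## 3. Main Results

**Notation.** We write $x_{<i}$, $x_{>i}$ and $x_{\ne i}$ for the indicated groups of blocks, and $d^k=x^k-x^{k-1}$. The limiting subdifferential $\partial$ and the Kurdyka–Łojasiewicz (KL) property are as in [2]. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle u,v\rangle=\operatorname{Re}(\bar uv)$.

### 3.1. The algorithm and its convergence region

Fix $p\ge2$, $\gamma_i>0$ and $\alpha_i\in[0,1)$. Let $w_{ij}\in[0,1]$ for $j<i$ and $w_{ij}=1$ for $j\ge i$. Starting from $x^{-1}=x^0$, iteration $k$ of iBPLM computes, for $i=1,\dots,p$,

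$$x_j^{k,i}=(1-w_{ij})x_j^{k+1}+w_{ij}x_j^k,\qquad \hat x_i^k=x_i^k+\alpha_id_i^k,\qquad g_i^k=\nabla_ih(\hat x_i^k,x_{\ne i}^{k,i}),$$

$$x_i^{k+1}\in\arg\min_u\Big\{\theta_i(u)+\langle g_i^k,u\rangle+\frac1{2\gamma_i}\|u-\hat x_i^k\|^2\Big\}. \tag{3.1}$$

We call the resulting sequence a *run*.

**Assumption 3.1.** Each $\theta_i$ is proper, lower semicontinuous and bounded below. The function $h$ is differentiable, and $\nabla h$ is Lipschitz on bounded sets.

We consider two classes of such problems, with arbitrary block dimensions. Given $L_i>0$ and $\ell_i\in[0,L_i]$, the class $\mathcal B(L,\ell)$ requires, for all $i,u,v,x_{\ne i}$,

$$-\frac{\ell_i}2\|v-u\|^2\le h(v,x_{\ne i})-h(u,x_{\ne i})-\langle\nabla_ih(u,x_{\ne i}),v-u\rangle\le\frac{L_i}2\|v-u\|^2. \tag{3.2}$$

The case $\ell=L$ is blockwise Lipschitz smoothness, and $\ell=0$ adds blockwise convexity. The class $\mathcal J(M)$ requires instead that $\nabla h$ be $M$-Lipschitz.

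**Definition 3.2.** The method *converges* on a class if, for every problem in it, each bounded run has $\sum_k\|d^k\|^2<\infty$ and only critical limit points, and has finite length when $F$ is a KL function.

It *cycles* on a class if some problem in it, with semi-algebraic data and compact $\operatorname{dom}F$, has a periodic run that is uniquely determined by $x^0$ and contains no critical point.

For $W=W(w)$, set $\omega_1=w$, $\omega_i=0$ for $i\ge2$, and

$$\beta_i=\alpha_i+\omega_i,\qquad c_i=1-2\beta_i-\gamma_iL_i(1-\beta_i)^2-\gamma_i\ell_i\beta_i^2 .$$

**Theorem 3.3.** *On $\mathcal B(L,\ell)$ the following hold.*

1. *If $W\notin\{W(w):0\le w\le1/2\}$, iBPLM cycles for all step sizes and inertial parameters.*
2. *If $W=W(w)$ with $w\le1/2$, iBPLM converges when $\min_ic_i>0$ and cycles when $\min_ic_i<0$.*

*Consequently, convergent parameters exist if and only if $W=W(w)$ with $w<1/2$.*

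The last sentence follows because $w=1/2$ forces $c_1<0$, while for $w<1/2$ small $\alpha_i,\gamma_i$ make every $c_i$ positive.

**Theorem 3.4.** *Let $\gamma_i=\gamma$ and $\alpha_i=\alpha\in[0,1/2)$ for all $i$.*

1. *If $\gamma M(\sqrt{p/2}+1+2\alpha)<1-2\alpha$, then iBPLM converges on $\mathcal J(M)$ for every $W$.*
2. *Fix $\varepsilon>0$, and draw the $w_{ij}$, $j<i$, independently and uniformly from $\{0,1\}$. With probability tending to one as $p\to\infty$, iBPLM cycles on $\mathcal J(M)$ whenever $\gamma M\ge(1+\varepsilon)(1-2\alpha)\sqrt{2/p}$.*

**Remark 3.5.** The examples for Theorem 3.3(1) have $h$ affine in each block, so its block constants vanish. With $\alpha_i=0$ and equal step sizes they meet the parameter conditions of [1]. Hence Proposition 3.5 and Lemma 3.6 of the arXiv version of [1] are false for these weights, and the conclusions of its Theorems 3.8 and 3.9 fail. The gap is in inequality (3.9) there, where $\max_iL_i$ is used to bound the variation of $\nabla_ih$ in the *other* blocks.

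### 3.2. Descent estimates and convergence

For $w\in[0,1)$ and $\nu_i\ge0$, define $z_i^k=x_i^k-\omega_id_i^k$ and the energy

$$E^k=h(z^k)+\sum_{i=1}^p\Big[(1-\omega_i)\theta_i(x_i^k)+\omega_i\theta_i(x_i^{k-1})+\nu_i\|d_i^k\|^2\Big]. \tag{3.3}$$

It is finite for $k\ge2$.

**Proposition 3.6.** *Let $W=W(w)$, let (3.2) hold, and suppose that all $c_i>0$. For suitable $\nu_i\ge0$,*

$$E^{k+1}+\sum_{i=1}^p\frac{c_i}{2\gamma_i}\|d_i^{k+1}\|^2\le E^k\qquad(k\ge2).$$

*Proof.* Fix $i$ and put $\varphi(u)=h(z_{<i}^{k+1},u,z_{>i}^k)$. The form of $W(w)$ gives $g_i^k=\nabla\varphi(\hat x_i^k)$. Drop the index $i$, and write $g=g^k$, $d=d^k$, $d^+=d^{k+1}$, $s=\gamma L$ and $r=\gamma\ell$. The condition $c>0$ implies $\beta<1/2$ and $s<1$.

Applying both sides of (3.2) at $\hat x^k$ gives

$$\varphi(z^{k+1})-\varphi(z^k)\le\langle g,z^{k+1}-z^k\rangle+\frac L2\|(1-\omega)d^+-\alpha d\|^2+\frac\ell2\beta^2\|d\|^2 .$$

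In (3.1), compare $x^{k+1}$ with both $x^k$ and $x^{k-1}$:

$$\theta(x^{k+1})-\theta(x^k)+\langle g,d^+\rangle\le\frac{\alpha^2\|d\|^2-\|d^+-\alpha d\|^2}{2\gamma}, \tag{3.4}$$

$$\theta(x^{k+1})-\theta(x^{k-1})+\langle g,d^++d\rangle\le\frac{(1+\alpha)^2\|d\|^2-\|d^+-\alpha d\|^2}{2\gamma}.$$

Add these two inequalities, with weights $1-2\omega$ and $\omega$, to the bound on $\varphi$. The terms in $g$ cancel, because

$$z^{k+1}-z^k=(1-2\omega)d^++\omega(d^++d).$$

With $\Theta^k=(1-\omega)\theta(x^k)+\omega\theta(x^{k-1})$, we obtain

$$2\gamma\big[\varphi(z^{k+1})-\varphi(z^k)+\Theta^{k+1}-\Theta^k\big]\le-A\|d^+\|^2+2B\langle d^+,d\rangle+C\|d\|^2,$$

where

$$A=(1-\omega)-s(1-\omega)^2,\qquad B=\alpha(1-\omega)(1-s),\qquad C=\omega(1+2\alpha)+s\alpha^2+r\beta^2 .$$

Here $B,C\ge0$ and $A-2B-C=c$. Use $2\langle d^+,d\rangle\le\|d^+\|^2+\|d\|^2$, set $\nu=(B+C)/(2\gamma)$, and sum over the blocks. The differences of $\varphi$ telescope to $h(z^{k+1})-h(z^k)$. ∎

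The proof uses (3.2) only at $x_{\ne i}=x_{\ne i}^{k,i}$. It therefore covers dictionary learning, given bounds on the block constants along the run.

The objective itself need not decrease when $w>0$. Take $h=K(-x_1-3x_2/w+(2+3/w)x_1x_2)$ on $[0,1]^2$, with $\gamma_iK\ge1$. The first iteration moves from $(0,0)$ to $(1,1)$ and raises $F$ by $K$.

**Proposition 3.7.** *In the setting of Theorem 3.4(1), the energy $E^k=F(x^k)+\frac{\alpha(1+\gamma M)}{2\gamma}\|d^k\|^2$ satisfies, for $k\ge1$,*

$$E^{k+1}+\frac{1-2\alpha-\gamma M(\sqrt{p/2}+1+2\alpha)}{2\gamma}\|d^{k+1}\|^2\le E^k .$$

*Proof.* Write $d=d^k$, $d^+=d^{k+1}$ and $m_i=x^k+\frac12(d^+_{<i},0)$ for $1\le i\le p+1$. Smoothness gives

$$h(m_{i+1})-h(m_i)\le\tfrac12\langle\nabla_ih(m_i),d_i^+\rangle+\tfrac M8\|d_i^+\|^2,$$

$$h(x^{k+1})-2h(m_{p+1})+h(x^k)\le\tfrac M4\|d^+\|^2 .$$

Hence $h(x^{k+1})-h(x^k)\le\sum_i\langle\nabla_ih(m_i),d_i^+\rangle+\frac M2\|d^+\|^2$.

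Since $|w_{ij}-\frac12|\le\frac12$, we have $\|g_i^k-\nabla_ih(m_i)\|\le M(\frac12\|d^+_{<i}\|+\alpha\|d_i\|)$. By Cauchy–Schwarz,

$$\sum_i\|d_i^+\|\,\|d^+_{<i}\|\le\Big(p\sum_{j<i}\|d_i^+\|^2\|d_j^+\|^2\Big)^{1/2}\le\sqrt{p/2}\,\|d^+\|^2 .$$

Adding (3.4) for all blocks yields

$$F(x^{k+1})-F(x^k)\le-\frac{1-\gamma M(1+\sqrt{p/2})}{2\gamma}\|d^+\|^2+\frac{\alpha(1+\gamma M)}\gamma\|d\|\,\|d^+\|.$$

Young's inequality finishes the proof. ∎

The energy of Proposition 3.7 is (3.3) with $w=0$. The next lemma therefore proves the positive parts of both theorems. It adapts the argument of [2], and needs the KL property only for $F$.

**Lemma 3.8.** *Let Assumption 3.1 hold and let a run be bounded. Suppose that an energy (3.3) satisfies $E^{k+1}+c\|d^{k+1}\|^2\le E^k$ for $k\ge2$, with $c>0$. Then the run has all the convergence properties of Definition 3.2.*

*Proof.* The energy is bounded below, so $E^k\downarrow E^*$ and $\sum\|d^k\|^2<\infty$. Put

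$$v^k=(x_1^{k-1},x_{>1}^k),\qquad e_k=\|d^k\|+\|d^{k-1}\|+\|d^{k-2}\|.$$

Optimality in (3.1) gives $(\hat x_i^{k-1}-x_i^k)/\gamma_i-g_i^{k-1}\in\partial\theta_i(x_i^k)$. Also $z^k=(1-w)x^k+wv^k$. Since $\nabla h$ is Lipschitz on bounded sets, there is $C>0$ such that

$$\operatorname{dist}(0,\partial F(x^k)),\ \operatorname{dist}(0,\partial F(v^k))\le Ce_k,\qquad E^k\le\max\{F(x^k),F(v^k)\}+Ce_k^2. \tag{3.5}$$

Let $x^{k_n}\to x^*$, so that also $x^{k_n-1}\to x^*$. The values $\theta_i(x_i^k)$ are bounded above because the energy is, so $x^*\in\operatorname{dom}F$. Testing (3.1) with $u=x_i^*$ and using lower semicontinuity shows that $\theta_i(x_i^{k_n})$ and $\theta_i(x_i^{k_n-1})$ tend to $\theta_i(x_i^*)$. Thus $F(x^*)=E^*$, and (3.5) gives $0\in\partial F(x^*)$. It also follows that $F(x^k)$ and $F(v^k)$ tend to $E^*$.

Now let $F$ be a KL function, and put $r_k=E^k-E^*$. If some $r_k=0$, the run is eventually constant. Otherwise apply the uniformised KL property [2, Lemma 6] to the compact set $\Omega$ of limit points. It gives a continuous concave $\varphi$, with $\varphi(0)=0$ and $\varphi'>0$, such that

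$$\varphi'(F(x)-E^*)\operatorname{dist}(0,\partial F(x))\ge1$$

whenever $x$ is near $\Omega$ and $F(x)-E^*$ is positive and small.

By (3.5), either $r_k\le2Ce_k^2$, or one of $F(x^k),F(v^k)$ is at least $E^*+r_k/2$. For large $k$, the second case gives $C\varphi'(r_k/2)e_k\ge1$. In both cases the concave function $\psi(r)=2C\varphi(r/2)+\sqrt{8Cr}$ satisfies $\psi'(r_k)e_k\ge1$.

With $\Delta_k=\psi(r_k)-\psi(r_{k+1})$, it follows that $c\|d^{k+1}\|^2\le e_k\Delta_k$. Hence

$$\|d^{k+1}\|\le\frac{e_k}6+\frac{3\Delta_k}{2c}.$$

Summing over $k$ gives $\sum\|d^k\|<\infty$. ∎

### 3.3. The plug-and-play variant

PnP-iBPLM replaces (3.1) by $x_i^{k+1}=\mathcal D_{\sigma_i}(\hat x_i^k-\gamma_ig_i^k)$. Here $\mathcal D_{\sigma_i}=I-\nabla g_{\sigma_i}$, where $g_{\sigma_i}$ is $C^2$ and bounded below, and $\nabla g_{\sigma_i}$ has Lipschitz constant below one.

Such a denoiser is the proximal map of a continuous function $\phi_{\sigma_i}\ge g_{\sigma_i}$; see [10] and [1, Proposition 3.13]. The positive parts of Theorems 3.3 and 3.4 therefore apply with $\theta_i=\phi_{\sigma_i}/\gamma_i$. Proposition 4.3 gives the negative result.

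## 4. Counterexamples

We can remove a block by taking $\theta_i$ to be the indicator of $\{0\}$ and $h$ independent of $x_i$. The remaining *active* blocks then run iBPLM with the corresponding principal submatrix of $W$.

### 4.1. Weights outside the segment

**Lemma 4.1.** *Let $W\notin\{W(w):w\le1/2\}$. There are $N\in\{2,3\}$ active blocks $x_i\in\mathbb C$, constants $\kappa_i>0$, and a real polynomial $P$, affine in each block, with the following property. If $\zeta=e^{2\pi\mathrm i/N}$ and $x_i^k=\zeta^k$ for all active $i$, then*

$$\nabla_iP(\,\cdot\,,x_{\ne i}^{k,i})=-\kappa_i\zeta^{k+1}.$$

*Proof.* If $w_{ij}>1/2$ for some $j<i$, take $N=2$ and $P=\operatorname{Re}(\bar x_jx_i)$. Then $\kappa_j=1$ and $\kappa_i=2w_{ij}-1$.

Otherwise all weights below the diagonal are at most $1/2$. Since $W$ is not of the form $W(w)$, there are three blocks, relabelled $1,2,3$, with $w_{32}>0$ or $w_{21}\ne w_{31}$. Take $N=3$ and

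$$P=\operatorname{Re}\big(A\bar x_1x_2+B\bar x_1x_3+C\bar x_2x_3+D\bar x_1\bar x_2\bar x_3\big),\qquad A,B,C,D\in\mathbb C .$$

Let $\lambda,\mu,\nu$ be the values of $t+(1-t)\zeta$ at $t=w_{21},w_{31},w_{32}$. They are non-zero, since $|t+(1-t)\zeta|^2=1-3t(1-t)$.

The polynomial $P$ is unchanged when all blocks are multiplied by $\zeta$. The gradients at iteration $k$ are therefore $\zeta^k$ times

$$g_1=A+B+D,\qquad g_2=\bar A\lambda+C+D\bar\lambda,\qquad g_3=\bar B\mu+\bar C\nu+D\bar\mu\bar\nu .$$

It suffices to show that the real-linear map $(A,B,C,D)\mapsto(g_1,g_2,g_3)$ is onto.

Suppose that $q\ne0$ is orthogonal to its range. The coefficients of $B$ and $C$ give $q_1=-\bar q_3\mu$ and $q_2=-\bar q_3\nu$. So $q_3\ne0$, and we put $\sigma=q_3/\bar q_3$. The coefficients of $A$ and $D$ give $q_1+\bar q_2\lambda=0$ and $q_1+q_2\lambda+q_3\mu\nu=0$, that is,

$$\mu=-\sigma\bar\nu\lambda,\qquad(\sigma\nu-1)\mu=\nu\lambda. \tag{4.1}$$

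Eliminating $\mu$ yields $\sigma\bar\nu(1-\sigma\nu)=\nu$. This has two consequences. Taking moduli gives $|\nu-\bar\sigma|=1$. Expanding gives $\sigma\bar\nu-\nu=\sigma^2|\nu|^2$.

Conjugating the last identity and multiplying by $-\sigma$ gives $\sigma\bar\nu-\nu=-\bar\sigma|\nu|^2$. Hence $\sigma^3=-1$, so $-\bar\sigma\in\{1,\zeta,\zeta^2\}$. With $t=w_{32}\le1/2$, one of

$$|\nu+1|^2=1+3t^2,\qquad|\nu+\zeta|^2=1+3(1-t)^2,\qquad|\nu+\zeta^2|^2=1-3t(1-t)$$

must therefore equal one. This forces $w_{32}=0$ and $|\nu|=1$.

Now (4.1) gives $|\mu|=|\lambda|$. Since $1-3t(1-t)$ is injective on $[0,1/2]$, we get $w_{21}=w_{31}$, a contradiction. ∎

*Proof of Theorem 3.3(1).* Let $h=KP$, with $\gamma_iK\kappa_i\ge8$ for all active $i$. Let $\theta_i$ be the indicator of $T=\operatorname{conv}\{1,\zeta,\dots,\zeta^{N-1}\}$, and start from $x_i^0=1$.

Suppose that all updates so far have followed the sequence $\zeta^k$. Then $|\hat x_i^k|\le3$, so

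$$\big|\hat x_i^k-\gamma_ig_i^k-\gamma_iK\kappa_i\zeta^{k+1}\big|<4. \tag{4.2}$$

The normal cone of $T$ at a vertex contains all directions within angle $\pi/3$ of that vertex. Since $7\sin(\pi/3)>4$, the projection of $\hat x_i^k-\gamma_ig_i^k$ onto $T$ is $\zeta^{k+1}$. By induction the run is periodic.

For the first active block, $-\nabla_ih(x^k)=K\kappa_i\zeta^{k+1}$, which is not normal to $T$ at $\zeta^k$. Thus no $x^k$ is critical. ∎

**Remark 4.2.** These examples have convex regularisers. Because (4.2) has slack, the cycle attracts an open set of starting points and survives $C^1$-small changes of $h$.

The same argument applies to the scalar factorisation model $\frac12(x_1x_2+Y)^2$ on $[-1,1]^2$, whose block constants there are at most one. For $w_{21}>1/2$ and large $Y$, the run alternates between the two global maximisers $\pm(1,1)$.

**Proposition 4.3.** *Let $W\notin\{W(w):w\le1/2\}$, and fix any $\gamma_i,\alpha_i$. There are semi-algebraic denoisers as in section 3.3, and a polynomial $h$ that is bounded below, for which PnP-iBPLM has a bounded run with $d^k\not\to0$. The block constants of $h$ along this run can be made arbitrarily small.*

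*Proof.* Choose a piecewise polynomial $\chi\in C^2(\mathbb R)$ with $0\le\chi''\le1/3$, with $\chi'=0$ on $(-\infty,0]$ and $\chi'=1$ on $[4,\infty)$. Put

$$\psi(u)=\sum_{m=0}^{N-1}\chi(\langle u,\zeta^m\rangle),\qquad g_\sigma(u)=\frac{1-\epsilon}2|u|^2-\psi(u),\qquad h=KP+\epsilon P^2,$$

where $0<\epsilon\le1/3$. Use $g_\sigma$ on the active blocks and the identity denoiser on the others.

We have $0\preceq\nabla^2\psi\preceq\frac23I$, so $\|\nabla^2g_\sigma\|\le1-\epsilon$. Both $g_\sigma$ and $h$ are bounded below. The block constants of $h$ are $2\epsilon|\nabla_iP|^2$. Every input $u$ in the disc (4.2) satisfies $\mathcal D_\sigma(u)=\zeta^{k+1}+\epsilon u$.

By continuity there is $\eta\in(0,1/4)$ such that, for all small $\epsilon$, (4.2) holds as long as the earlier updates lie within $\eta$ of the cycle. Take $\epsilon$ so small that $\epsilon|u|\le\eta$ on these discs. Induction gives $|x_i^k-\zeta^k|\le\eta$ for all $k$. ∎

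### 4.2. Parameters beyond the threshold

The remaining examples use regularisers with finite domain, for which every feasible point is critical. The following lemma removes this degeneracy.

**Lemma 4.4.** *Consider a problem in $\mathcal B(L,\ell)$ or $\mathcal J(M)$ with semi-algebraic data and compact domain. Suppose that a run is uniquely determined by $x^0$ and has even period $N$. Suppose also that, for some $j\ge2$, the points $x_j^0,\dots,x_j^{N-1}$ are distinct and form $\operatorname{dom}\theta_j$. Then iBPLM cycles on that class.*

*Proof.* Append a scalar $v$ to block $j$, replacing each domain point $x_j^k$ by $(x_j^k,\epsilon(-1)^k)$ and keeping its value of $\theta_j$. Append a scalar $s\in[-\rho,\rho]$ to block 1. Add $\eta sv$ to $h$, with $\eta=1$ for $\mathcal B(L,\ell)$ and $\eta=M$ for $\mathcal J(M)$. The new problem is in the same class. Take $\rho=\gamma_1\eta\epsilon/4$ and $s^0=\rho$.

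The run meets finitely many subproblems for block $j$, each with a unique minimiser on a finite set. For small $\epsilon$ these minimisers are unchanged. Since $|\hat s^k|\le3\rho$, projecting $\hat s^k-4\rho(-1)^k$ gives $s^{k+1}=\rho(-1)^{k+1}$.

The $s$-component of any element of $\partial F(x^k)$ lies in $(-1)^k[\eta\epsilon,\infty)$. So no iterate is critical. ∎

*Proof of cycling in Theorem 3.3(2).* Let $c_m<0$. Keep two active blocks: block 1 and block $\max\{m,2\}$. Relabel them $1,2$, so that $w_{21}=w$. Unindexed parameters refer to block $m$. If $\beta>1/2$, replace $L$ and $\ell$ by zero. This shrinks the class and keeps $c<0$.

*Step 1: a scalar loop on which the descent estimate is tight.* Let $N=2n+4$, with indices taken modulo $N$, and define

$$t^k=\begin{cases}k,&0\le k\le n,\\ 2n+1-k+\alpha-\omega,&n+1\le k\le2n+1,\\ 0,&k=2n+2,\ 2n+3.\end{cases}$$

Put $\hat t^k=t^k+\alpha(t^k-t^{k-1})$ and $z^k=(1-\omega)t^k+\omega t^{k-1}$. Let $f\in C^1(\mathbb R)$ be piecewise quadratic, with $f''=-\ell$ on $\bigcup_{j=0}^n(j-\omega,j+\alpha)$ and $f''=L$ elsewhere. Define

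$$q_k(a)=f'(\hat t^k)t^a+\frac{(t^a-\hat t^k)^2}{2\gamma},$$

$$\sigma_k=(1-\omega)q_k(k+1)-(1-2\omega)q_k(k)-\omega q_k(k-1).$$

For $1\le k\le n-1$ and for $n+2\le k\le2n$, the two steps adjacent to $t^k$ are both $1$ or both $-1$. For these $k$, we have $f''=-\ell$ between $z^k$ and $\hat t^k$, and $f''=L$ between $\hat t^k$ and $z^{k+1}$. Hence

$$f(z^{k+1})-f(z^k)=f'(\hat t^k)(z^{k+1}-z^k)+\frac L2(1-\beta)^2+\frac\ell2\beta^2 .$$

Also $(1-\omega)(1-\alpha)^2-(1-2\omega)\alpha^2-\omega(1+\alpha)^2=1-2\beta$. Together these give

$$\sigma_k=f(z^{k+1})-f(z^k)+\frac c{2\gamma}.$$

For the six other indices, $\sigma_k-f(z^{k+1})+f(z^k)$ is bounded independently of $n$, because all steps have length at most one. Summing around the loop gives

$$S:=\sum_k\sigma_k=\frac{(n-1)c}\gamma+O(1).$$

Fix $n$ so large that $S<0$.

*Step 2: a potential that enforces the loop.* Put $q_k^m=q_k$, and let $q_k^i=0$ for the other block. We construct $G:\mathbb Z_N^2\to\mathbb R$ such that, for every $k$, both

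$$a\mapsto G(a,k)+q_k^1(a)\qquad\text{and}\qquad b\mapsto(1-w)G(k+1,b)+wG(k,b)+q_k^2(b) \tag{4.3}$$

have the unique minimiser $k+1$.

Let $\eta=-S/(2N)>0$. For $a\in\{k,k+1\}$, and also for $a=k-1$ if $w>0$, set

$$G(a,k)=V_k-q_k^1(a)-\eta\mathbf 1_{a=k+1},$$

with numbers $V_k$ chosen below. Give all other entries a large value $\Lambda$. For large $\Lambda$, the first function in (4.3) has the required minimiser, and the second can only be minimised at $k$ or $k+1$.

Its value at $k+1$ minus its value at $k$ is $V_{k+1}-V_k+\rho_k+(1-w)\eta$, where

$$\rho_k=q_k^2(k+1)-q_k^2(k)+(1-w)\big[q_k^1(k+1)-q_{k+1}^1(k+1)\big]+w\big[q_k^1(k)-q_{k+1}^1(k)\big].$$

Shifting indices shows that $\sum_k\rho_k=S$. We can therefore choose a periodic $V$ with $V_{k+1}-V_k=S/N-\rho_k$. The difference then equals $S/N+(1-w)\eta<0$.

*Step 3: the optimisation problem.* Take $x_i=(t_i,s_i)\in\mathbb R\times\mathbb R^N$. Let $X_i^a=(t_i^a,\epsilon e_a)$, where $e_a$ is a unit coordinate vector, $t_m^a=t^a$, and $t_i^a=0$ for the other block. Let $\theta_i$ be the indicator of $\{X_i^a:a\in\mathbb Z_N\}$, and put

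$$h(x)=f(t_m)+\epsilon^{-2}\sum_{a,b}G(a,b)\,s_{1,a}s_{2,b}.$$

The second term is affine in each block, so (3.2) holds.

Start from $x_i^0=X_i^0$. Since $t^{-1}=t^0$, the loop agrees with the initialisation $x^{-1}=x^0$. If the run has followed the points $X_i^k$ so far, the two subproblems (3.1) equal the functions (4.3) up to $O(\epsilon^2)$. For small $\epsilon$, induction gives $x_i^k=X_i^k$ for all $k$. Lemma 4.4 applies. ∎

### 4.3. Random weights under joint smoothness

We use Wells' extension theorem [16], in the explicit form of [17, Theorem 3.4]. Suppose that finitely many pairs $(y,\Gamma)$ of vectors satisfy

$$2|\langle\Gamma+\Gamma',y-y'\rangle|+\|\Gamma-\Gamma'\|^2\le\|y-y'\|^2 \tag{4.4}$$

for every two of them. Then

$$h_0=\operatorname{conv}\Big(\min_{(y,\Gamma)}\big\{\langle\Gamma,\cdot-y\rangle+\tfrac12\|\cdot-y\|^2\big\}+\tfrac12\|\cdot\|^2\Big)-\tfrac12\|\cdot\|^2$$

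has a 1-Lipschitz gradient, and $\nabla h_0(y)=\Gamma$ for each pair. Here conv denotes the convex envelope. By the Carathéodory and Tarski–Seidenberg theorems, $h_0$ is semi-algebraic.

*Proof of Theorem 3.4(2).* Fix $\delta\in(0,1/8)$, let $p$ be large, and put

$$A_i=\sqrt{i/p},\qquad a_i=\sqrt{A_i-A_{i-1}},\qquad b_i=\tfrac12\sqrt{(A_i-\delta)_+}.$$

Then $\sum a_i^2=1$ and $a_i\le p^{-1/4}$. Since $a_i^2\ge1/(2pA_i)$ and $\sum1/A_i\le2p$,

$$B:=\sum_ia_ib_i\ge\frac1{2\sqrt{2p}}\sum_i\Big(1-\frac\delta{A_i}\Big)\ge\frac{1-2\delta}2\sqrt{p/2}. \tag{4.5}$$

We have $\sum a_l^4\le p^{-1/2}$. By Hoeffding's inequality, with probability at least $1-p^2e^{-\delta^2\sqrt p/8}$, for all $i$ and all $j<i$,

$$\sum_la_l^2(w_{il}-w_{jl})^2\ge\frac{A_{i-1}}2-\frac\delta4,\qquad\sum_la_l^2w_{il}\ge\frac12-\frac\delta4. \tag{4.6}$$

Fix such a $W$.

*Step 1: prescribing the gradients.* Let $N$ be large and even. Put $\zeta=e^{2\pi\mathrm i/N}$, $z_k=\zeta^k/|\zeta-1|$ and $u_k=z_{k+1}-z_k$. The $z_k$ are the vertices of a regular polygon with unit sides. The intended run is $x_i^k=a_iz_k\in\mathbb C$.

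Define $y^{k,i}\in\mathbb C^p$ by $y_l^{k,i}=a_l(z_k+(1-w_{il})u_k)$. Let $\Gamma^{k,i}$ equal $-b_iu_k$ in block $i$ and zero elsewhere.

We verify (4.4) for distinct labels $(k,i)$ and $(k',j)$. It is trivial if both vectors $\Gamma$ vanish. Otherwise put $D=\|y-y'\|$. We claim that

$$\|\Gamma-\Gamma'\|^2\le\min\{1,\,D^2-\delta/8\}. \tag{4.7}$$

There are three cases, up to exchanging the labels.

- If $k'=k$ and $j<i$, then $\|\Gamma-\Gamma'\|^2\le2b_i^2=(A_i-\delta)/2$. By (4.6), $D^2\ge A_i/2-p^{-1/2}/2-\delta/4$.
- If $k'=k+1$, then $\langle u_k,u_{k+1}\rangle\ge0$. This gives $\|\Gamma-\Gamma'\|^2\le b_i^2+b_j^2\le(1-\delta)/2$ and $D^2\ge\sum_la_l^2w_{il}\ge1/2-\delta/4$.
- Otherwise $y_l/a_l$ and $y'_l/a_l$ lie on non-adjacent edges of the polygon. So $D\ge1$, while $\|\Gamma-\Gamma'\|^2\le(b_i+b_j)^2\le1-\delta$.

This proves (4.7). The distance between edges $k$ and $k'$ is at most $D$, so $|y_l-y_l'|\le a_l(D+2)$ for every $l$. The first term in (4.4) is therefore at most $2p^{-1/4}(D+2)$. For large $p$, this is at most $\delta/8$ when $D\le2$, and at most $D^2/2$ when $D>2$. In both cases (4.7) gives (4.4). Let $h_0$ be the resulting extension.

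*Step 2: sharing the force among the blocks.* From now on $p$ is fixed, and $o(1)$ refers to $N\to\infty$, uniformly in $k$. The real vector $r=Ba-b$ is orthogonal to $a$. Define

$$H=\mathrm i\,|\zeta-1|\,(ar^T-ra^T),\qquad h(x)=h_0(x)+\tfrac12x^*Hx .$$

The matrix $H$ is Hermitian, $\|H\|=o(1)$, and $Hx^k=-\mathrm i\zeta^kr=-u_kr+o(1)$. Thus $\nabla h$ is $(1+\delta)$-Lipschitz for large $N$.

Along the intended run, block $i$ evaluates its gradient within distance $\alpha a_i$ of $y^{k,i}$. Therefore

$$|g_i^k+Ba_iu_k|\le\alpha a_i+o(1).$$

Set $\gamma=(\frac12-\alpha+\delta)/B$, which is at most $\delta/2$ for large $p$. Since $u_{k-1}=u_k+o(1)$, we can write $\hat x_i^k-\gamma g_i^k=a_i(z_k+tu_k)$, where $t\in\mathbb C$ satisfies

$$\big|t-(\tfrac12+\delta)\big|\le\tfrac\delta2\quad(k\ge1),\qquad\big|t-(\tfrac12-\alpha+\delta)\big|\le\tfrac\delta2\quad(k=0). \tag{4.8}$$

*Step 3: the regularisers.* Let $\vartheta_k=k/N$ for $1\le k\le N$, extended periodically. Put $\theta_i(a_iz_k)=\alpha a_i^2\vartheta_k/\gamma$, and $\theta_i=+\infty$ elsewhere. The drop from $\vartheta_0$ to $\vartheta_1$ compensates for the missing inertia at the start.

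Up to a positive factor and an additive constant, the value of subproblem (3.1) at $a_iz_{k+m}$, for $|m|\le N/2$, is

$$J(m)=\tfrac12|v_m-t|^2+\alpha\vartheta_{k+m},\qquad v_m=\frac{\zeta^m-1}{\zeta-1}.$$

Since $|v_m|\ge2|m|/\pi$ and $|t|\le1$, we have $J(m)>J(1)$ for $|m|>10$. For $|m|\le10$ we have $v_m=m+o(1)$, so

$$J(m)-J(1)=\tfrac12(m-1)(m+1-2\operatorname{Re}t)+\alpha(\vartheta_{k+m}-\vartheta_{k+1})+o(1).$$

For $m\ge2$, this is at least $\frac32-\operatorname{Re}t-\alpha-o(1)>0$.

For $m\le0$, the first term is at least $\operatorname{Re}t-\frac12$. The second is at least $-11/N$, and it is at least $\alpha-o(1)$ when $k=0$. By (4.8), the difference is at least $\delta/2-o(1)>0$.

Hence $m=1$ is the unique minimiser, and induction shows that the intended run occurs. By Lemma 4.4, iBPLM cycles on $\mathcal J(1+\delta)$ with step size $\gamma$. By (4.5),

$$\gamma(1+\delta)\le\frac{(1+\delta)(1-2\alpha+2\delta)}{1-2\delta}\sqrt{2/p}.$$

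Multiplying $F$ by a positive constant and dividing $\gamma$ by it leaves the run unchanged. So the method cycles for every pair $(\gamma,M)$ whose product is at least this bound. Choosing $\delta$ small in terms of $\varepsilon$ and $\alpha$ completes the proof. ∎

## 5. Conclusion

Step sizes based on blockwise constants guarantee convergence of iBPLM on just one segment of weight matrices, which starts at the Gauss–Seidel rule. On that segment the weight acts as additional inertia in the first block. Under joint smoothness, allowing arbitrary weights costs a factor asymptotic to $\sqrt{p/2}$ in a common step size.

These are worst-case statements. The denoising experiment in [1] uses the excluded endpoint $w=1/2$, so it has no guarantee of this type, but our results do not imply that those particular runs fail.

We have not decided the boundary case $\min_ic_i=0$. The examples in sections 4.2 and 4.3 use non-convex regularisers, so the step size thresholds may be larger for convex regularisers or for denoisers.
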